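# Indexed Minimum Empirical Divergence for Linear Bandits with Semi-Bounded Rewards: Only the Edges Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Indexed Minimum Empirical Divergence (IMED) algorithm was designed for rewards about which only an upper bound is known. Its linear versions give up this model and are not known to be asymptotically optimal. We determine the optimal asymptotic regret of linear bandits in IMED's original model, assuming only that the means are finite. When the model has an unknown intercept, the Graves–Lai program has a closed form: it consists of one Lai–Robbins term for each edge of the convex hull of the arms at the optimal arm. We present ConeIMED, a deterministic anytime algorithm that attains this constant without solving an allocation program. Both results extend to recurring arm sets with unknown baselines, to unknown monotone links, and to every model whose mean vectors form a convex cone containing the constants. As a consequence, random features do not improve the constant at all, even with exponentially many arms. Matroid bandits have polynomially many terms in their constant, whereas matching bandits have exponentially many.

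## 1 Introduction

In a linear bandit, the expected reward of an arm is a linear function of a known feature vector. Pulling one arm therefore reveals something about the others. Under Gaussian noise this effect is strong enough to change the design of optimal algorithms. The best allocation solves the program of Graves & Lai (1997), and it may spend most of its exploration on arms that are plainly suboptimal (Lattimore & Szepesvári, 2017).

We study the same problem when the learner knows the largest possible reward and nothing about the largest possible loss. Delays, costs and running times are of this kind. This is the *semi-bounded* model, for which Honda & Takemura (2015) introduced IMED and proved it asymptotically optimal with unrelated arms.

### 1.1 Motivation and Related Work

Bian & Tan (2024) extended IMED to linear bandits with varying arm sets. Their LinIMED algorithms replace the nonparametric divergence of IMED by a squared gap, require a known sub-Gaussian parameter, and have regret $\widetilde O(d\sqrt T)$. The randomized algorithm of Balagopalan & Jun (2025) also works in the sub-Gaussian model. Bian and Tan ask for an asymptotically optimal version of LinIMED and for an extension to generalized linear models. We address both questions in the reward model that IMED was built for, and with its original divergence.

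The answer differs from the Gaussian one. Consider a fixed arm set in convex position and a linear model with an intercept. We show that the optimal regret is

$$R_T\sim \sum_{x\text{ adjacent to }x^*}\frac{\Delta_x}{D(F_x,\mu^*)}\,\log T. \tag{1}$$

Here adjacency refers to the edges of the convex hull of the arms, $\Delta_x$ is the gap of $x$, and $D$ is the divergence of Honda and Takemura. Apart from the gaps, the features enter only through the graph of the polytope.

The reason is an asymmetry of the model. Raising the mean of an arm is statistically visible. Lowering it is almost invisible, because a rare large loss suffices. Each neighbor of $x^*$ can be made optimal by a change of parameter that raises no other arm, so each neighbor must be tested directly. Conversely, a vertex with no better neighbor is optimal, so no other arm needs $\Omega(\log T)$ pulls.

Table 1 places the result among earlier ones.

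| Algorithm | Structure | Rewards | Optimal constant |
|---|---|---|---|
| IMED (Honda & Takemura, 2015) | none | semi-bounded, exponential moment | closed form |
| IMED-UB (Saber et al., 2021) | unimodal | exponential family | closed form |
| OSSB (Combes et al., 2017) | general | parametric | program |
| Hao et al. (2020); Tirinzoni et al. (2020); Kirschner et al. (2021) | linear | Gaussian | program |
| DUSA (Van Parys & Golrezaei, 2024) | convex | known finite support | program |
| LinIMED (Bian & Tan, 2024) | linear | sub-Gaussian, known scale | not established |
| ConeIMED (this paper) | linear with baselines, or any convex cone with constants | semi-bounded, finite mean | closed form |

*Table 1: Instance-dependent guarantees for related algorithms.*

The closest work concerns unimodal bandits. Combes & Proutiere (2014) obtained a sum over neighbors for that structure, Saber et al. (2021) attained it by running IMED on the neighbors of the leader, and Trinh et al. (2020) reduced Bernoulli rank-one bandits to it. Linear functions are unimodal on a polytope, but for Gaussian rewards this reduction discards information. Our lower bound shows that for semi-bounded rewards it discards none.

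That a mean can be moved invisibly by a rare event goes back to Bahadur & Savage (1956). When both tails are unrestricted, it rules out logarithmic regret (Ashutosh et al., 2021). The resulting cost of adaptation with unrelated arms is studied by Genalti et al. (2024), Genalti & Metelli (2026), Do & Nguyen (2026) and Gupta et al. (2026). Tajdini et al. (2025) give worst-case bounds for linear bandits under a known moment bound. None of these works determines the logarithmic constant of a linear bandit with semi-bounded rewards.

## 2 Problem Statement

**Notations.** Let $F$ be a law on $(-\infty,1]$ with finite mean. For $u<1$, define

$$D(F,u):=\max_{0\le\nu\le1}\ \mathbb E_{Y\sim F}\log\Big(1-\nu+\nu\,\frac{1-Y}{1-u}\Big). \tag{2}$$

This is the dual form of the divergence $D_{\inf}$ of Honda & Takemura (2015). We set $D(F,1)=0$ if $F$ is the point mass at $1$, and $D(F,1)=\infty$ otherwise.

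**The Semi-Bounded Bandit Model.** There are $M$ known finite arm sets $\mathcal A_1,\dots,\mathcal A_M$. We regard them as disjoint, with $K$ arms in total, and write $m(i)$ for the arm set containing arm $i$. In round $t$ the learner observes $m_t$, pulls an arm $A_t\in\mathcal A_{m_t}$, and receives an independent sample from $F_{A_t}$.

The structure is a known convex cone $\mathcal M\subseteq\mathbb R^K$ that contains every vector that is constant on each arm set. We also fix continuous, strictly increasing links $g_1,\dots,g_M:\mathbb R\to\mathbb R$. An *instance* is a family $(F_i)$ of laws on $(-\infty,1]$ whose means are finite and satisfy

$$\mu_i=g_{m(i)}(\eta_i)<1\qquad\text{for some }\eta\in\mathcal M.$$

No other moment is assumed to exist.

The main example is the *linear model*, with known features $x_i\in\mathbb R^d$:

$$\mathcal M=\big\{\eta:\ \eta_i=\beta_{m(i)}+\langle\theta,x_i\rangle,\ \ \theta\in\mathbb R^d,\ \beta\in\mathbb R^M\big\}. \tag{3}$$

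With $M=1$ and the identity link, this is a linear bandit with an intercept. The intercept is redundant if the arms lie on a hyperplane that misses the origin, as happens for spanning trees and perfect matchings. With $M>1$, each arm set has its own unknown baseline, in the spirit of Greenewald et al. (2017).

We divide time into consecutive *cycles*. A cycle ends as soon as every arm set has appeared in it.

**Assumption 1.** The sequence $(m_t)$ is independent of the rewards and of the learner's randomization. There is an $H<\infty$ such that the length of every cycle has conditional expectation at most $H$, given the past.

This covers a fixed arm set, i.i.d. arm sets with positive probabilities, irreducible Markov chains, and deterministic sequences with bounded waiting times. The learner does not know $H$.

Let $\mu^*_m=\max_{i\in\mathcal A_m}\mu_i$ and $\Delta_i=\mu^*_{m(i)}-\mu_i$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$. A policy is *consistent* if $R_T=o(T^a)$ for every $a>0$ on every instance. For a suboptimal arm $i$, put

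$$D_i:=D(F_i,\mu^*_{m(i)}),\qquad c_i:=\Delta_i/D_i.$$

**Blocks.** A *profile* $\ell=(\ell_1,\dots,\ell_M)$ picks one *leader* from each arm set. We abbreviate $\ell_{m(i)}$ to $\ell(i)$. The *improving set* of $f\in\mathcal M$ at $\ell$ is $\{i:f_i>f_{\ell(i)}\}$. A *block* at $\ell$ is a nonempty improving set that is minimal under inclusion. We denote the family of blocks by $\mathcal S(\ell)$. It depends only on $\mathcal M$ and $\ell$, so it is known to the learner.

If every arm set has a unique optimal arm, we write $\ell^*$ for the optimal profile and define

$$c^*:=\sum_{S\in\mathcal S(\ell^*)}\ \min_{i\in S}\frac{\Delta_i}{D(F_i,\mu^*_{m(i)})}. \tag{4}$$

## 3 Description of the ConeIMED Algorithm

The $n$-th reward $Y_{i,n}$ of arm $i$ is stored as $Y_{i,n}\vee(-n^{1/4})$. Let $\hat F_{i,n}$ and $\hat\mu_{i,n}$ be the empirical law and the mean of the first $n$ stored rewards. Let $N_i$ be the current number of pulls of arm $i$. We omit the subscript $n$ when $n=N_i$, and write $N_S=\sum_{i\in S}N_i$.

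**Algorithm 1: ConeIMED**

In the first cycle, play an arbitrary arm of each arm set. At the start of every later cycle:

1. Let $\ell_m$ maximize $\hat\mu_i$ among the arms of $\mathcal A_m$ that have been pulled.
2. For each arm $i$, set $\hat D_i=D(\hat F_i,\hat\mu_{\ell(i)})$, with $\hat D_i=0$ if $N_i=0$.
3. Compute the indices
$$I_0=\log\min_m N_{\ell_m},\qquad I_S=\sum_{i\in S}N_i\hat D_i+\log N_S\quad\text{for }S\in\mathcal S(\ell),$$
where $\log0=-\infty$.
4. If $I_0\le I_S$ for every block $S$, play the leaders throughout the cycle.
5. Otherwise, let $S$ be a block of minimum index, and *select* an arm $j\in S$ as follows.
   - (a) If $\min_{i\in S}N_i\le\sqrt{N_S}$, let $j$ be a least pulled arm of $S$.
   - (b) Otherwise, let $j$ minimize $\hat c_i=(\hat\mu_{\ell(i)}-\hat\mu_i)/\hat D_i$ over $S$, with $\hat c_i=0$ if $\hat D_i=0$.

   Play $j$ when its arm set first appears in the cycle. Play the leaders in all other rounds of the cycle.

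Ties are broken by a fixed rule. The algorithm uses no horizon, confidence level, noise parameter, norm bound or link function.

### 3.1 Relation to IMED and LinIMED

Suppose that there is one arm set and that its features are the distinct vertices of a polytope. Every cycle is then a single round. By Theorem 3 below, the blocks are the individual neighbors of the leader, so Line 5 involves no choice within a block. ConeIMED becomes IMED restricted to the leader and its neighbors. This is the rule of Saber et al. (2021), with the divergence (2) and clipped rewards. Unlike LinIMED, it never estimates $\theta$.

Larger blocks arise when several arms test the same edge direction, possibly in different arm sets. Their evidence is pooled, as in Saber et al. (2020), and Line 5(b) uses the cheapest of them. Line 5(a) is a standard forced exploration step (Combes et al., 2017). Truncation at a growing level follows Bubeck et al. (2013). Here it is one-sided, and its level does not depend on any moment bound.

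## 4 Theorem Statements

Assumption 1 is in force throughout.

**Theorem 1 (Lower bound).** *On every instance with a unique optimal arm in each arm set, every consistent policy satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c^*.$$

*This holds even if the policy knows the links.*

*If the instance has bounded rewards, there is a constant $C$, depending only on the instance and the model, with the following property. For all sufficiently large $B$, a policy that is consistent merely on the instances supported on $[-B,1]$ satisfies $\liminf_T R_T/\log T\ge c^*/(1+C/B)$.*

**Theorem 2 (Upper bound).** *ConeIMED has $R_T=O(\log T)$ on every instance. On every instance with a unique optimal arm in each arm set,*

$$\lim_{T\to\infty}\frac{R_T}{\log T}=c^*.$$

**Theorem 3 (Blocks are edges).** *Consider the linear model (3). Let $\ell$ be the unique maximizing profile of some $\eta\in\mathcal M$. Then the blocks at $\ell$ are the sets*

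$$S_e=\{i:\ x_i-x_{\ell(i)}\text{ is a positive multiple of }e\},$$

*where $e$ ranges over the directions of the edges of $\mathrm{conv}\{x_i:i\in\mathcal A_1\}+\dots+\mathrm{conv}\{x_i:i\in\mathcal A_M\}$ that leave the vertex $\sum_m x_{\ell_m}$.*

Together, these theorems give (1). For varying arm sets they give one term per edge of the Minkowski sum, paid for by the cheapest arm that points along that edge.

The lower bound allows known links and the upper bound does not use them. Knowing the link is therefore worth nothing asymptotically. More generally, a convex cone is worth only the orderings of the arms that it allows. The second part of Theorem 1 shows that unbounded losses are not essential: a loose bound on the losses has nearly the same effect.

## 5 Proofs of the Theorems

We use two lemmas about the divergence, both proved in Appendix A. The first is essentially due to Honda & Takemura (2015).

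**Lemma 1.** *Let $F$ be a law on $(-\infty,1]$ with finite mean $\mu$.*

*(a) For $u\le u'<1$, we have $0\le D(F,u')-D(F,u)\le\log\frac{1-u}{1-u'}$.*

*(b) For $\mu<u<1$, we have $0<D(F,u)<\infty$. Moreover, $D(F,u)$ is the minimum of $\mathrm{KL}(F\|G)$ over laws $G$ on $(-\infty,1]$ with mean $u$. The minimum is attained by a law supported on $\mathrm{supp}(F)\cup\{1\}$.*

**Lemma 2.** *Fix an arm with law $F$ and mean $\mu<1$, and drop its subscript.*

*(a) For $u<1$ and $\varepsilon>0$, the probabilities*
$$\mathbb P(|\hat\mu_n-\mu|>\varepsilon)\quad\text{and}\quad\mathbb P\big(|D(\hat F_n,u)-D(F,u)|>\varepsilon\big)$$
*are $O(e^{-c\sqrt n})$ for some $c>0$.*

*(b) For $u<\mu$,*
$$\sum_{n\ge1}(n+1)\,\mathbb E\Big[e^{nD(\hat F_n,u)}\,\mathbf 1\{\hat\mu_n\le u\}\Big]<\infty.$$

### 5.1 The structure of blocks and proof of Theorem 3

The next lemma is the reason that no allocation program appears.

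**Lemma 3.** *Let $\ell$ be the unique maximizing profile of $\eta\in\mathcal M$, and put $\gamma_i=\eta_{\ell(i)}-\eta_i$.*

*(a) For every block $S\in\mathcal S(\ell)$ there is an $f\in\mathcal M$ such that $f_i=0$ on the leaders, $f_i=\gamma_i$ on $S$, and $f_i\le0$ outside $S$.*

*(b) Distinct blocks at $\ell$ are disjoint.*

*Proof.* The cone $\mathcal M$ is closed under adding a constant on each arm set. Hence $-\gamma\in\mathcal M$, and $S$ is the improving set of some $f\in\mathcal M$ that vanishes on the leaders. Note that $\gamma_i>0$ for every arm that is not a leader.

For $t\ge0$, the vector $f-t\gamma$ lies in $\mathcal M$, and its improving set is $\{i\in S:f_i/\gamma_i>t\}$. If $f_i/\gamma_i$ took two different values on $S$, then choosing $t$ to be the smaller one would give a nonempty improving set strictly inside $S$. So the ratio is constant on $S$. Rescaling $f$ proves (a).

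Now let $f$ and $f'$ be given by (a) for blocks $S$ and $S'$. The vector $f+f'-\frac32\gamma\in\mathcal M$ equals $\gamma_i/2$ on $S\cap S'$ and is nonpositive elsewhere. Its improving set is therefore $S\cap S'$. If this set is nonempty, minimality gives $S=S\cap S'=S'$. ∎

*Proof of Theorem 3.* Let $z_i=x_i-x_{\ell(i)}$, and let $\mathcal C$ be the cone generated by these vectors. The parameter that defines $\eta$ is strictly negative on $z_i$ for every non-leader $i$, so $\mathcal C$ is pointed. It is the tangent cone of the Minkowski sum at $\sum_m x_{\ell_m}$, and its extreme rays are the edge directions $e$. Each extreme ray contains some nonzero $z_i$, so the sets $S_e$ are nonempty. They are also disjoint.

The improving set of a parameter $\theta$ is $\{i:\langle\theta,z_i\rangle>0\}$. Every $z_i$ is a nonnegative combination of extreme rays. If the improving set is nonempty, then $\langle\theta,e\rangle>0$ for some $e$, and so the set contains $S_e$.

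Conversely, every extreme ray of a polyhedral cone is exposed. Thus there is a $w$ with $\langle w,e\rangle=0$ and $\langle w,z_i\rangle<0$ for all non-leaders $i\notin S_e$. For small $\epsilon>0$, the improving set of $w+\epsilon e$ is exactly $S_e$. The minimal nonempty improving sets are therefore the sets $S_e$. ∎

### 5.2 Proof of Theorem 1

Let $r=\liminf_T R_T/\log T$. We may assume that $r<\infty$. Pass to a subsequence along which this limit is attained and $\mathbb E N_i(T)/\log T\to n_i$ for every suboptimal arm $i$. Then $r=\sum_i n_i\Delta_i$.

**The alternative instance.** Fix a block $S\in\mathcal S(\ell^*)$, and take $f$ from Lemma 3(a). For $s>1$, define

$$\lambda_i=g_{m(i)}(\eta_i+sf_i).$$

Since $\eta+sf\in\mathcal M$, these means have the required structure. They satisfy:

- $\lambda_i=\mu_i$ for the leaders;
- $\lambda_i\le\mu_i$ for the other arms outside $S$;
- $\lambda_i>\mu^*_{m(i)}$ for $i\in S$, with $\lambda_i\to\mu^*_{m(i)}$ as $s\downarrow1$.

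Fix $s_0>1$ such that all $\lambda_i<1$ for $s\in(1,s_0]$, and let $s$ lie in this interval.

We define laws $F'_i$ with means $\lambda_i$. The leaders keep their laws. For $i\in S$, Lemma 1(b) gives $F'_i$ with $\mathrm{KL}(F_i\|F'_i)=D(F_i,\lambda_i)$. For every other arm, let

$$F'_i=(1-w_i)F_i+w_i\,\delta_{-B},\qquad w_i=\frac{\mu_i-\lambda_i}{\mu_i+B}.$$

For large $B$, these laws satisfy $\mathrm{KL}(F_i\|F'_i)\le-\log(1-w_i)\le C_1/B$, where $C_1$ does not depend on $s$, $S$ or $B$. If the original instance is supported on $[-B,1]$, so is the new one.

**Change of measure.** Let $m$ be an arm set that meets $S$. Put $q_T=\lfloor T/\log T\rfloor$ and $E=\{N_{\ell^*_m}(T)\ge q_T/2\}$.

By Assumption 1 and Markov's inequality, at least $q_T$ cycles are complete by time $T$ with probability at least $1-H/\log T$. By consistency, the probability of more than $q_T/2$ suboptimal pulls tends to zero. Hence $\mathbb P(E)\to1$. In the alternative instance $\ell^*_m$ is suboptimal, so consistency gives $\mathbb P'(E)\le T^{-1+o(1)}$.

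The chain rule and the data processing inequality (see Garivier et al., 2019) now yield

$$\sum_i\mathbb E N_i(T)\,\mathrm{KL}(F_i\|F'_i)\ \ge\ \mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ \ge\ (1-o(1))\log T.$$

Divide by $\log T$ and take the limit along the subsequence. Then let $s\downarrow1$, using Lemma 1(a). Since $\sum_i n_i\le r/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest positive gap, we obtain

$$\sum_{i\in S}n_iD_i\ \ge\ 1-\frac{C_2\,r}{B},\qquad C_2=\frac{C_1}{\Delta_{\min}}. \tag{5}$$

**Summing over blocks.** The blocks are disjoint by Lemma 3(b). Therefore

$$r\ \ge\ \sum_{S\in\mathcal S(\ell^*)}\sum_{i\in S}c_i\,n_iD_i\ \ge\ c^*\Big(1-\frac{C_2r}{B}\Big).$$

Rearranging gives $r\ge c^*/(1+C_2c^*/B)$, which is the second claim. Letting $B\to\infty$ gives the first. ∎

### 5.3 Proof of Theorem 2

We draw the rewards $(Y_{i,n})$ in advance, independently across arms. All counts and estimates below are evaluated at the start of a cycle. The first cycle contributes $O(1)$ regret and is ignored.

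Fix $\delta\in(0,1/2)$ and $\varepsilon>0$. Let $\tau\ge1$ be the smallest integer such that, for all arms $i$ and all $n\ge\tau$,

$$|\hat\mu_{i,n}-\mu_i|\le\varepsilon,\qquad\big|D(\hat F_{i,n},\mu^*_{m(i)})-D(F_i,\mu^*_{m(i)})\big|\le\varepsilon.$$

By Lemma 2(a), $\mathbb E\tau^2<\infty$. We call an arm *settled* if $N_i\ge\tau$.

We choose $\varepsilon$ small enough for two purposes. First, $2\varepsilon$ is at most every positive difference between two means in the same arm set. Second, whenever a suboptimal arm $i$ is settled and its leader is optimal and settled,

$$\hat D_i\ge(1-\delta)D_i,\qquad(1-\delta)c_i\le\hat c_i\le(1+\delta)c_i. \tag{6}$$

This is possible by Lemma 1 and because $\mu^*_m<1$.

We will use the following observation. Let $I$ be the smallest of the indices $I_0$ and $I_S$. Then

$$\text{every cycle pulls some arm }j\text{ with }N_j\le e^{I}. \tag{7}$$

Indeed, in Line 4 the least pulled leader is played, and its count is $e^{I_0}$. In Line 5 the selected arm satisfies $N_j\le N_S\le e^{I_S}$.

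**Step 1: Cycles with a suboptimal leader.** Put $u_i=\mu_i-\varepsilon$ and

$$\Gamma_i=1+\sum_{n\ge1}(n+1)e^{nD(\hat F_{i,n},u_i)}\mathbf 1\{\hat\mu_{i,n}\le u_i\},\qquad\Gamma=\prod_i\Gamma_i.$$

The $\Gamma_i$ are independent, so $\mathbb E\Gamma<\infty$ by Lemma 2(b).

Consider a cycle in which some leader is suboptimal. We claim that $e^I\le\tau\vee\Gamma$.

If some leader is not settled, then $e^I\le e^{I_0}<\tau$. Suppose instead that all leaders are settled. The improving set of the true vector $\eta$ at $\ell$ is nonempty, so it contains a block $S$. Every $i\in S$ has $\mu_i>\mu_{\ell(i)}$. If $N_i\ge1$, the choice of the leader and of $\varepsilon$ gives

$$\hat\mu_i\le\hat\mu_{\ell(i)}\le\mu_{\ell(i)}+\varepsilon\le u_i.$$

By Lemma 1(a), it follows that $(1+N_i)e^{N_i\hat D_i}\le\Gamma_i$. This inequality is also true when $N_i=0$. Hence

$$e^{I}\le e^{I_S}\le\prod_{i\in S}(1+N_i)e^{N_i\hat D_i}\le\Gamma,$$

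which proves the claim.

By (7), each such cycle pulls an arm whose count is at most $\tau\vee\Gamma$. There are therefore at most $K(1+\tau+\Gamma)$ such cycles in the entire run. Whether a cycle is of this kind is determined at its start. By Assumption 1, their total expected length is at most $HK(1+\mathbb E\tau+\mathbb E\Gamma)$. They contribute $O(1)$ regret.

**Step 2: Logarithmic regret.** From now on we consider only cycles that start by time $T$ and in which all leaders are optimal. In such a cycle, only the selected arm can incur regret, and it is pulled once.

If block $S$ is chosen, then $I_S<I_0$. Consequently,

$$\sum_{i\in S}N_i\hat D_i\le\log T\qquad\text{and}\qquad N_S<\min_mN_{\ell_m}. \tag{8}$$

If a suboptimal arm $i\in S$ is settled, the second inequality shows that all leaders are settled. Then (6) and the first inequality give $N_i\le2\log T/D_i$. Thus, whenever $S$ is chosen, every suboptimal $i\in S$ satisfies

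$$N_i\le\tau+\frac{2\log T}{D_i}. \tag{9}$$

In particular, each suboptimal arm is selected at most $1+\tau+2\log T/D_i$ times. Together with Step 1, this proves $R_T=O(\log T)$ on every instance. So ConeIMED is consistent.

**Step 3: The exact constant.** Suppose that the optimal profile $\ell^*$ is unique. Fix $S\in\mathcal S(\ell^*)$ and write $c_S=\min_{i\in S}c_i$. All arms of $S$ are suboptimal. We split the cycles that choose $S$ into three kinds.

*Cycles with $N_S<\tau^2$.* Each of them increases $N_S$, so there are at most $\tau^2$.

*Cycles that use Line 5(a).* By (9), the selected arm has $N_j\le\sqrt{K\tau+C_3\log T}$ for a constant $C_3$. There are at most $K\big(1+\sqrt{K\tau+C_3\log T}\big)$ such cycles.

*The remaining cycles.* Here every $i\in S$ has $N_i>\sqrt{N_S}\ge\tau$, and the leaders are settled by (8). By (6), Line 5(b) selects an arm of

$$G=\Big\{j\in S:\ c_j\le\frac{1+\delta}{1-\delta}\,c_S\Big\}.$$

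Let $(N_j)$ be the counts at the start of the last cycle of this kind. By (6) and (8), the total regret of these cycles is at most

$$\sum_{j\in G}\Delta_j(N_j+1)\le\frac{1+\delta}{1-\delta}\,c_S\sum_{j\in G}N_jD_j+\sum_{j\in S}\Delta_j\le\frac{1+\delta}{(1-\delta)^2}\,c_S\log T+\sum_{j\in S}\Delta_j.$$

Summing over the blocks, taking expectations and adding Step 1, we obtain

$$R_T\le\frac{1+\delta}{(1-\delta)^2}\,c^*\log T+O\big(\sqrt{\log T}\big).$$

Since $\delta$ is arbitrary, $\limsup_T R_T/\log T\le c^*$. Theorem 1 supplies the matching lower bound. ∎

## 6 Examples

In this section there is a single arm set and the optimal arm is unique.

### 6.1 Unrelated arms

If $\mathcal M=\mathbb R^K$, every suboptimal arm is a block. Then (4) is the constant $\sum_i\Delta_i/D_i$ of Honda & Takemura (2015). Theorem 2 attains it without their assumption on the moment generating function.

### 6.2 Features that do not help

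Suppose that for every pair of arms some affine function is maximized exactly on that pair. Then every suboptimal arm is a block, and $c^*$ equals the constant for unrelated arms. An optimal algorithm may ignore the features altogether.

This situation is typical in high dimension. Let the features be unit vectors with $|\langle x_i,x_j\rangle|<1/3$ for all $i\ne j$. The function $\langle x_i+x_j,\cdot\rangle$ takes a common value above $2/3$ at $x_i$ and $x_j$, and is below $2/3$ at every other arm. Independent uniform points on the unit sphere have this property with probability at least $1-K^2e^{-d/18}$, by the bound $e^{-dt^2/2}$ on the measure of a spherical cap. Thus, with high probability, random features are worthless for up to $e^{d/40}$ arms.

It also occurs in dimension four, for every $K$. Let the mean be an unknown polynomial of degree at most four in a real parameter $a_i$, with the $a_i$ distinct. The polynomial $-(a-a_i)^2(a-a_j)^2$ is maximized exactly on the pair $\{i,j\}$.

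### 6.3 Combinatorial arm sets

Let the arms be $0/1$ vectors, with only the total reward observed.

On the hypercube $\{0,1\}^d$, the sum (1) has $d$ terms. For the bases of a matroid of rank $k$ on $d$ elements, the edges are the single exchanges (Gelfand et al., 1987), so it has at most $k(d-k)$ terms. In both cases a round of ConeIMED examines only polynomially many neighbors, together with the arms already pulled.

Perfect matchings of the complete bipartite graph on $n+n$ vertices behave differently. Here $d=n^2$, and two matchings are adjacent exactly when they differ by one cycle (Balinski & Russakoff, 1974). Every arm therefore has at least $(n-1)!$ neighbors.

Take rewards in $\{-1,1\}$ with means in $[-1/2,1/2]$. Lemma 1(b) and the inequality $\mathrm{KL}\le\chi^2$ give $D_i\le\Delta_i^2/(1-\mu^{*2})\le\frac43\Delta_i^2$. Since $\Delta_i\le1$, every consistent policy satisfies

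$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac34\,(n-1)!.$$

On the same instance, a learner that is given the range $[-1,1]$ and a bound on $\|\theta\|$ can achieve regret polynomial in $d$, $1/\Delta_{\min}$ and $\log T$ (Abbasi-Yadkori et al., 2011). The price of not knowing the largest loss can thus be superpolynomial in the dimension.

### 6.4 Concave rewards

Let the arms be distinct points of $\mathbb R^d$, and let $\mathcal M$ consist of the restrictions of concave functions. Call an arm $x$ *visible* if no arm lies strictly between $x^*$ and $x$.

If a concave function is larger at some arm than at $x^*$, it is also larger at the visible arm on the segment between them. Conversely, let $x$ be visible. For large $s$, the concave function

$$y\mapsto\langle x-x^*,y-x^*\rangle-s\,\mathrm{dist}(y,[x^*,x])$$

has improving set $\{x\}$. Hence $c^*$ is the sum of $\Delta_x/D_x$ over the visible arms. On a line there are at most two such arms. If no three arms are collinear, concavity does not reduce the constant.

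## 7 Future Work

ConeIMED has logarithmic regret in linear models without baselines, since they are contained in (3). Our lower bound, however, uses the baselines, and we do not determine the optimal constant without them. We also do not determine it when optimal arms are tied or when arm sets fail to recur.

Our guarantees are asymptotic, and their lower-order terms may be exponential in $d$. A more cautious rule for changing the leader might give polynomial terms on polytopes with few edges per vertex. Finally, we prove no worst-case bound for ConeIMED. It remains open whether one algorithm can combine Theorem 2 with the $\widetilde O(d\sqrt T)$ guarantee of LinIMED on sub-Gaussian instances.

## Appendix A: Proofs of Lemmas 1 and 2

Throughout, write $Z=(1-Y)/(1-u)\ge0$, $h_\nu=1-\nu+\nu Z$ and $\phi(\nu)=\mathbb E_F\log h_\nu$. The function $\phi$ is concave. It is upper semicontinuous on $[0,1]$ because $\log h_\nu\le\log(1\vee Z)$, which is integrable. The maximum in (2) is therefore finite and attained.

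### A.1 Proof of Lemma 1

(a) Replacing $u$ by $u'$ multiplies $Z$ by $(1-u)/(1-u')\ge1$. It therefore multiplies $h_\nu$ by a factor between $1$ and this ratio.

(b) If $G$ has mean $u$, then $\mathbb E_Gh_\nu=1$. The variational inequality for relative entropy gives $\mathrm{KL}(F\|G)\ge\phi(\nu)$ for every $\nu$.

For the reverse inequality, note that $\phi'(0)=\mathbb E_FZ-1>0$. So $D(F,u)>0$, and a maximizer $\nu$ is positive. Put

$$P=\mathbb E_F[1/h_\nu],\qquad Q=\mathbb E_F[Z/h_\nu].$$

If $\nu<1$, then $0=\phi'(\nu)=Q-P$ and $(1-\nu)P+\nu Q=1$. Hence $P=Q=1$.

If $\nu=1$, then $Z>0$ almost surely and $Q=1$. By monotone convergence, the left derivative of $\phi$ at $1$ equals $1-P$. It is nonnegative, so $P\le1$.

In both cases $G=h_\nu^{-1}F+(1-P)\delta_1$ is a probability measure with $\mathbb E_GZ=Q=1$. It thus has mean $u$, and $\mathrm{KL}(F\|G)=\phi(\nu)=D(F,u)$. ∎

### A.2 Proof of Lemma 2

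For $\rho\in(0,1)$ and $\nu\in[0,1]$, let $J_\rho(\nu)=[(1-\rho)\nu,\ (1-\rho)\nu+\rho]\subseteq[0,1]$. Comparing coefficients shows that

$$h_{\nu'}\ge(1-\rho)h_\nu\qquad\text{for every }\nu'\in J_\rho(\nu). \tag{10}$$

This is the inequality behind universal portfolios (Cover, 1991). Mixtures of this kind were used to control empirical divergences by Agrawal et al. (2021). Write $\bar Y_s=Y_s\vee(-s^{1/4})$ and $Z_s=(1-\bar Y_s)/(1-u)$.

(a) By dominated convergence, $\mathbb E\bar Y_s\to\mu$, and hence $\mathbb E\hat\mu_n\to\mu$. The first $n$ stored rewards are independent and lie in an interval of length $1+n^{1/4}$. Hoeffding's inequality gives the first claim.

For the second claim, every $J_\rho(\nu)$ contains a point of the finite grid of multiples of $\rho/2$ in $(0,1)$. By (10), for every law, restricting the maximum in (2) to this grid changes it by at most $-\log(1-\rho)$. Choose $\rho$ so that this quantity is at most $\varepsilon/4$.

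For a fixed grid point $\nu$, the variables $\log(1-\nu+\nu Z_s)$ with $s\le n$ are independent and lie in an interval of length $O(\log(n+1))$. Their expectations converge to $\phi(\nu)$ by dominated convergence. Hoeffding's inequality and a union bound over the grid complete the proof.

(b) Clipping only increases a reward. Hence $\mathbb EZ_s\le1-\kappa$, where $\kappa=(\mu-u)/(1-u)\in(0,1)$. For $s\le n$ we have $0\le Z_s\le b_n:=(1+n^{1/4})/(1-u)$. Put

$$\nu_n=\min\{1/2,\ \kappa/b_n^2\},\qquad\Pi(\nu)=\prod_{s\le n}(1-\nu+\nu Z_s).$$

Then $e^{nD(\hat F_n,u)}=\Pi(\hat\nu)$ for a maximizer $\hat\nu$. On the event $\{\hat\mu_n\le u\}$ we have $\sum_s(Z_s-1)\ge0$. We distinguish two cases on this event.

If $\hat\nu\le2\nu_n$, then $\Pi(\hat\nu)\le\exp\big(2\nu_n\sum_s(Z_s-1)\big)$. By Hoeffding's lemma, the expectation of the right side is at most

$$\exp\big(-2n\nu_n\kappa+n\nu_n^2b_n^2/2\big)\le e^{-n\nu_n\kappa}.$$

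If $\hat\nu>2\nu_n$, take $\rho=1/(n+1)$. Then $J_\rho(\hat\nu)\subseteq[\nu_n,1]$ and $(1-\rho)^n\ge1/e$. By (10),

$$\Pi(\hat\nu)\le e(n+1)\int_{\nu_n}^1\Pi(\nu)\,d\nu.$$

For $\nu\ge\nu_n$, independence gives $\mathbb E\Pi(\nu)\le(1-\nu\kappa)^n\le e^{-n\nu_n\kappa}$.

Adding the two cases,

$$\mathbb E\Big[e^{nD(\hat F_n,u)}\mathbf 1\{\hat\mu_n\le u\}\Big]\le\big(1+e(n+1)\big)e^{-n\nu_n\kappa}.$$

Since $n\nu_n\kappa\ge c\sqrt n$ for some $c>0$, the series in (b) converges. ∎
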